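# Learning a Circular Order Without PC-Trees: A Short Proof by Dimension Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the actions supplying a useful finding always form an arc of one hidden circular order on $M$ actions. Theorem 1 of *Semantic Coverage for Test-Time Reasoning* shows that this order suffices for optimal coverage at prescribed selection probabilities. It also shows that learning the order from $n$ independent, complete observations loses an expected $O(M/n)$ fraction of the total value, and that this rate is optimal in the worst case. The hard step is that at most $\max(0,2M-6)$ observations can shrink the set of consistent orders. The original proof obtains this by following a potential through the PC-tree update algorithm. We replace it with two short arguments: each shrinking observation has a witness chord, and the witnesses give linearly independent functions in a space of dimension at most $3M-6$. For the lower bound we use selection probabilities $1/2$ and the pigeonhole principle on three actions. The proof is self-contained, keeps every constant in the upper bounds, and improves the constant in the lower bound.

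## 1 Introduction

A system that can finish only $k$ of $M$ attempts should avoid finishing two that supply the same finding. Anonymous (2027), called *the source* below, studies this choice when the contributors to each finding are consecutive in an unknown circular order. Its main structural result, Theorem 1, determines how quickly the order can be learned well enough to choose optimally.

That result depends on a count. Although there are quadratically many arcs, only linearly many observations can rule out an order that was still possible. The source derives the count from the PC-tree data structure. Its argument needs the representation of all consistent orders by a tree, the correctness of the terminal-path update, and a case analysis of a degree potential under that update. **Can the same count be obtained without describing the set of consistent orders at all?** It can, in two steps.

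**Finding a witness.** Draw each arc as a chord of the true circle. If an observation rules out an order, then some chord crosses the new observation and none of the earlier ones. This uses only that arcs are closed under complements and intersecting unions.

**Counting witnesses.** Crossing a fixed chord amounts to a sign change of a quadratic polynomial. This turns the witnesses into a triangular system in a space of dimension at most $3M-6$. The $M$ sides of the polygon use up $M$ dimensions, leaving $2M-6$.

**Matching the rate.** Among three actions, some two are both selected or both omitted. Hiding one important pair in each of many triples gives the lower bound.

Sec. 2 gives the model and Sec. 3 states the results. Apps. A–C contain the complete proofs, which rely on no cited result. The source's Theorems 2 and 3 concern separate screening models and are not treated here.

## 2 Coverage and circular orders

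### 2.1 What a selection rule achieves

Let $E=\{1,\dots,M\}$ be the actions and $W>0$ the total value of the findings. A random *contributor set* $B\subseteq E$ lists the actions that supply a sampled finding. A *rule* $Q$ draws a batch $S\subseteq E$ independently of $B$. Its coverage is

$$J(Q)=W\Pr(S\cap B\ne\varnothing).$$

A vector $x\in[0,1]^M$ is *admissible* if $k=\sum_i x_i$ is an integer. Write $x(B)=\sum_{i\in B}x_i$. A rule *has marginals* $x$ if it always selects $k$ actions and selects action $i$ with probability $x_i$. Let $\mathrm{OPT}_x$ be the largest coverage among all such rules.

An *arc* of a circular order is a set of consecutive actions; $\varnothing$ and $E$ count as arcs. Each order $\tau$ defines a *systematic sampler* $Q_{\tau,x}$ (Madow, 1949). Tile a circle of circumference $k$ with half-open intervals of lengths $x_i$, in the order $\tau$. Draw $V$ uniformly from $[0,1)$ and select the actions whose intervals contain one of $V,V+1,\dots,V+k-1$. When $k=0$, select nothing.

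### 2.2 What an observation rules out

The learner sees independent copies $B_1,\dots,B_n$ of $B$, each in full. An order is *consistent* with a list of sets if all of them are arcs of it. A set in a sequence is *strict* if it fails to be an arc of some order consistent with its predecessors.

For example, let the true order be $(1,2,3,4,5,6)$. After observing $\{1,2\}$ and $\{1,2,3,4\}$, the order $(1,2,4,3,5,6)$ is still consistent. Observing $\{1,2,3\}$ eliminates it, so that observation is strict.

Define

$$R_n=\sup_{\tau,\,x}\,\bigl[\mathrm{OPT}_x-J(Q_{\tau,x})\bigr],$$

where $\tau$ ranges over the orders consistent with $B_1,\dots,B_n$ and $x$ over admissible vectors. A bound on $R_n$ covers every consistent learner and every choice of marginals at once.

## 3 What a dimension count proves

### 3.1 The learning guarantee

The following statement contains the source's Theorem 1 and the high-probability bound to which that theorem refers, Eq. (B4) there.

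**Theorem 1 (learning an order for optimal coverage).** Suppose $B$ is almost surely an arc of some circular order $\sigma$. Let $D_M=\max(0,2M-6)$ and $n\ge1$.

**(a)** For every admissible $x$, the sampler $Q_{\sigma,x}$ has marginals $x$ and

$$J(Q_{\sigma,x})=\mathrm{OPT}_x=W\,\mathbb E\min\{1,x(B)\}.$$

**(b)** The expected loss satisfies

$$\mathbb E R_n\le W\min\left\{1,\frac{D_M}{n+1}\right\}.$$

**(c)** For $0<\delta<1$, with probability at least $1-\delta$,

$$R_n\le W\min\left\{1,\frac{2[D_M\log2+\log(1/\delta)]}{n}\right\}.$$

**(d)** Let $M\ge4$ be even and let every $x_i=1/2$. Consider any learner, possibly randomized, that maps $n$ observations to a rule $\widehat Q$ with marginals $x$. There is a law of $B$, supported on the arcs of one circular order, for which

$$\mathbb E\bigl[\mathrm{OPT}_x-J(\widehat Q)\bigr]\ge\frac W{12}\min\left\{1,\frac{\lfloor M/3\rfloor}{2n}\right\}.$$

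The learner in (d) need not use an order. Thus the worst-case rate $W\min\{1,M/n\}$ cannot be improved by allowing other rules. The source's explicit lower bound is $(W/80)\min\{1,M/(4n)\}$, for $M$ divisible by 20.

### 3.2 Why are there so few strict observations?

Parts (b) and (c) follow from one deterministic fact, which is Lemma B1's counting conclusion in the source. App. A proves it from the definitions.

**Proposition 2 (strict observations).** A sequence of arcs of one circular order on $M$ actions has at most $D_M$ strict terms.

The example in Sec. 2.2 shows the mechanism. Number the gaps between actions $0,\dots,5$, with gap $u$ just before action $u+1$. The new observation $\{1,2,3\}$ runs from gap $0$ to gap $3$. The eliminated order reverses the block between gaps $2$ and $4$, and that block is the witness.

The quadratic $p(z)=(z-2)(z-4)$ has opposite signs at the two ends of the new observation, but not at the two ends of either earlier one. Hence

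$$|p(u)|\,p(v)-p(u)\,|p(v)|$$

vanishes on the earlier observations and not on the new one. Every strict observation supplies such a function, so the functions are linearly independent. Because $p$ has only three coefficients, all of them lie in one space whose dimension is linear in $M$.

## 4 Related work

**Trees of consistent orders.** PQ-trees and PC-trees represent all orders satisfying given consecutiveness constraints (Booth & Lueker, 1976; Hsu & McConnell, 2003). Potentials on PQ-trees have been used to analyze the online construction of a hidden path (Angluin et al., 2015; Huang et al., 2017). The source's PC-tree argument is the only earlier proof of Proposition 2 that we know. Trees also give efficient algorithms for finding a consistent order, a task our proof does not address.

**Crossing chords.** Lemma A1 is a special case of a result of Holm et al. (2011, Proposition 2.7): a Ptolemy diagram is determined by the diagonals that cross none of its members. Their proof decomposes the polygon into empty cells and cliques. We prove the needed case by choosing two extremal neighbours of a vertex. Similar choices appear in later work on such diagrams, for example Chang (2023).

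**Rigidity.** The space in Lemma A2 comes from Kalai's (1985) hyperconnectivity matrix, in the polynomial form studied by Crespo Ruiz & Santos (2021). The idea behind the lemma is that a spatial $M$-gon with fixed side lengths has $2M-6$ degrees of freedom and can be bent along each diagonal (Kapovich & Millson, 1996). Triangular evaluation is a standard test of linear independence. The contribution here is to use these ideas to count strict observations.

**Statistical arguments.** Part (a) is the classical balance property of systematic sampling. The passage from strict observations to loss follows the source, which builds on Hanneke (2016). App. B shortens its leave-one-out argument to a sum and its exponential argument to a one-step recursion. Hiding independent choices behind rare observations is the method of Ehrenfeucht et al. (1989), also used by the source. Our three-action construction replaces the source's four-action blocks.

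| Step | Source's proof | This proof |
|---|---|---|
| Describing consistent orders | PC-tree representation and exact-update theorem, both cited | Not needed |
| Obtaining $2M-6$ | Potential change by vertex type and position on the terminal path | One witness lemma and one triangular system |
| Expected loss | Compression and leave-one-out | Sum of a decreasing sequence |
| Lower bound | Marginals $2/5$, three supports per block, a constructed optimal rule | Marginals $1/2$, one pair per triple, pigeonhole |

## 5 Discussion and conclusion

The constant $2M-6$ in the learning guarantee is a dimension count, and App. A.3 shows that it is the exact maximum number of strict observations for $M\ge3$. This does not make the constants in the loss bounds optimal. The modelling assumptions are those of the source: observations are independent and complete, and one circular order fits every contributor set.

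## Appendices

App. A proves Proposition 2. App. B derives parts (a)–(c) of Theorem 1, and App. C proves part (d).

## A Counting strict observations

For $M\le3$ every set is an arc of every order, so nothing is strict. Assume $M\ge4$ and label the actions $1,\dots,M$ in the true order. Label the gaps $0,\dots,M-1$, with gap $u$ just before action $u+1$. For $0\le u<v\le M$, write $(u,v]=\{u+1,\dots,v\}$.

A *chord* is a pair of distinct gaps. It cuts the true circle into two complementary arcs, and every arc other than $\varnothing$ and $E$ arises from a unique chord. An order $\tau$ *respects* the chord if these two sets are arcs of $\tau$. It is enough to check one of them, since the complement of an arc is an arc. Two chords *cross* if their four endpoints are distinct and alternate around the true circle.

### A.1 A witness for each violated chord

**Lemma A1.** If an order $\tau$ does not respect a chord $e$, then some chord $f$ crosses $e$ and crosses no chord that $\tau$ respects.

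*Proof.* Rotate the labels so that $e=\{0,b\}$. Call a gap $v\ne0$ *good* if $\tau$ respects $\{0,v\}$, that is, if $(0,v]$ and $(v,M]$ are arcs of $\tau$. Gaps $1$ and $M-1$ are good because singletons are arcs, while $b$ is not good. Let $c<b<d$ be the nearest good gaps on the two sides of $b$. Then $f=\{c,d\}$ crosses $e$.

Suppose that a respected chord $\{u,v\}$ crosses $f$, with $c<v<d$. There are two cases:

- If $u<c$, then $(0,v]=(0,c]\cup(u,v]$, and both parts contain action $c$.
- If $u>d$, then $(v,M]=(v,u]\cup(d,M]$, and both parts contain action $d+1$.

In each case both parts are arcs of $\tau$. The union of two intersecting arcs is an arc, so $v$ is good. This contradicts the choice of $c$ and $d$. □

### A.2 A bound on the number of witnesses

**Lemma A2.** Let $e_1,\dots,e_t$ and $f_1,\dots,f_t$ be chords such that each $f_j$ crosses $e_j$ but none of $e_1,\dots,e_{j-1}$. Then $t\le2M-6$.

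*Proof.* For real functions $g,p$ on the gaps, define the function on ordered pairs

$$(g\wedge p)(u,v)=g(u)p(v)-p(u)g(v).$$

Whether it vanishes does not depend on the order of $u$ and $v$. Let $L$ be the span of all $g\wedge p$ with $g$ arbitrary and $p$ a polynomial of degree at most two. Extend $1,z,z^2$ to a basis $g_1,\dots,g_M$ of the functions on the gaps. By bilinearity and antisymmetry, $L$ is spanned by the $g_i\wedge g_j$ with $i\le3$ and $j>i$. Therefore

$$\dim L\le(M-1)+(M-2)+(M-3)=3M-6.$$

We exhibit $M+t$ independent elements of $L$.

*One for each side.* Let $i^-$ and $i^+$ be the two neighbours of gap $i$ on the circle, and call $s_i=\{i,i^+\}$ a side. Put

$$H_i=\mathbf 1_{\{i\}}\wedge(z-i^-).$$

This vanishes on pairs avoiding $i$, and $H_i(i,v)=v-i^-$ for $v\ne i$. So $H_i$ is nonzero on $s_i$ and zero on every other side.

*One for each witness.* For $f_j=\{c,d\}$, put $p(z)=(z-c)(z-d)$ and

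$$K_j=|p|\wedge p.$$

Then $K_j(u,v)\ne0$ exactly when $p(u)p(v)<0$, which is exactly when $\{u,v\}$ crosses $f_j$. Sides cross nothing. So $K_j$ is nonzero on $e_j$ and zero on all sides and on $e_1,\dots,e_{j-1}$.

Evaluate $H_0,\dots,H_{M-1},K_1,\dots,K_t$ on $s_0,\dots,s_{M-1},e_1,\dots,e_t$. The resulting square matrix is triangular with nonzero diagonal. The functions are therefore independent, and $M+t\le3M-6$. □

*Proof of Proposition 2.* The sets $\varnothing$ and $E$ are never strict. Let $e_1,\dots,e_t$ be the chords of the strict terms, in sequence. By strictness, for each $j$ some order respects $e_1,\dots,e_{j-1}$ but not $e_j$. Lemma A1 gives a chord $f_j$ that crosses $e_j$ and none of its predecessors. Lemma A2 gives $t\le2M-6$. □

### A.3 The count is exact

This remark is not needed for Theorem 1. Present the sets $(0,v]$ for $v=2,\dots,M-2$, followed by the sets $\{v,v+1\}$ for $v=2,\dots,M-2$. Swapping $v$ and $v+1$ in the true order breaks $(0,v]$ and preserves all earlier sets. Reversing the block $(0,v]$ breaks $\{v,v+1\}$ and preserves all earlier sets. Hence all $2M-6$ terms are strict.

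## B From the count to coverage loss

### B.1 Optimality on arcs

For any rule with marginals $x$ and any fixed set $A$, the union bound gives

$$\Pr(S\cap A\ne\varnothing)\le\min\{1,x(A)\}. \tag{B1}$$

The $k$ points used by $Q_{\tau,x}$ are one unit apart. A half-open interval of length $s\le1$ contains at most one of them, and contains one with probability $s$. A longer interval always contains one. Applied to single actions, this shows that $Q_{\tau,x}$ has marginals $x$.

An arc $A$ of $\tau$ occupies a single interval of length $x(A)$, so $Q_{\tau,x}$ attains equality in (B1) on $A$. Taking $\tau=\sigma$ and averaging over $B$ proves (a).

For a general $\tau$, the sampler attains (B1) on arcs of $\tau$ and falls short by at most one on other sets. Thus

$$\mathrm{OPT}_x-J(Q_{\tau,x})\le W\Pr(B\text{ is not an arc of }\tau). \tag{B2}$$

### B.2 Expected loss

Let $q_t$ be the conditional probability, given $B_1,\dots,B_t$, that $B_{t+1}$ is strict. Equivalently, $q_t$ is the probability that a fresh $B$ fails to be an arc of some currently consistent order. The set of consistent orders only shrinks, so $q_0\ge q_1\ge\cdots$. By (B2),

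$$R_n\le Wq_n\le W.$$

Let $N_t$ be the number of strict terms among the first $t$ observations. Proposition 2 gives $N_t\le D_M$ almost surely. Hence

$$(n+1)\,\mathbb Eq_n\le\sum_{t=0}^{n}\mathbb Eq_t=\mathbb EN_{n+1}\le D_M,$$

which proves (b).

### B.3 Loss with high probability

Set $\varepsilon=2[D_M\log2+\log(1/\delta)]/n$. If $\varepsilon\ge1$, then (c) follows from $R_n\le W$. Otherwise define

$$Z_t=2^{-N_t}\,\mathbf 1\{q_t>\varepsilon\}.$$

The indicator never increases, and the first factor is halved with conditional probability $q_t$. Therefore

$$\mathbb E[Z_{t+1}\mid B_1,\dots,B_t]\le(1-q_t/2)Z_t\le(1-\varepsilon/2)Z_t.$$

Since $Z_0\le1$ and $N_n\le D_M$,

$$\Pr(q_n>\varepsilon)\le2^{D_M}\,\mathbb EZ_n\le2^{D_M}e^{-n\varepsilon/2}=\delta.$$

Together with $R_n\le Wq_n$, this proves (c). □

## C The lower bound from triples

Let $M\ge4$ be even and let every $x_i=1/2$. Put $h=\lfloor M/3\rfloor$ and $\rho=\min\{1/h,\,1/(2n)\}$. Fix $h$ disjoint triples of actions. In triple $j$, choose a hidden pair $A_j$ uniformly among the three pairs, independently across triples, and set $A_0=E$.

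A contributor set is $B=A_I$, where the index $I$ is drawn independently, equals each of $1,\dots,h$ with probability $\rho$, and is $0$ otherwise. The hidden pairs are disjoint, so some circular order makes all of them arcs. Each has $x(A_j)=1$, so part (a) gives $\mathrm{OPT}_x=W$. The loss of any rule with marginals $x$ is thus

$$W\rho\sum_{j=1}^h\Pr(S\cap A_j=\varnothing). \tag{C1}$$

**An unknown pair is missed with probability at least $1/6$.** Fix a rule with marginals $x$. For any two actions,

$$\Pr(\text{both omitted})=1-\tfrac12-\tfrac12+\Pr(\text{both selected}).$$

So a pair is missed with half the probability that its members have the same selection status. In every batch, some two members of a triple have the same status. The three miss probabilities in a triple therefore sum to at least $1/2$, and their average is at least $1/6$.

**Each pair stays unknown with probability at least $1/2$.** Index $j$ is absent from the $n$ observations with probability at least $1-n\rho\ge1/2$. Condition on such a list of indices, on the other hidden pairs, and on the learner's internal randomness. The returned rule is then fixed, while $A_j$ is still uniform in its triple. Its conditional miss probability is at least $1/6$.

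Averaged over the hidden pairs, the expectation of (C1) is consequently at least

$$W\rho h\cdot\frac12\cdot\frac16=\frac W{12}\min\left\{1,\frac h{2n}\right\}.$$

Some fixed choice of the hidden pairs gives at least this expected loss. This proves (d) and completes the proof of Theorem 1. □
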